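# Certifying Importance Sampling with Nesting Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesting importance sampling (Harviainen & Koivisto, 2024) computes an $(\epsilon,\delta)$-approximation of a weighted sum from $O((C\epsilon^{-2}+R\epsilon^{-1})\log\delta^{-1})$ samples. Here $C$ is the critical ratio of the sampler and $R$ is the ratio of a nesting upper bound to the sum. We improve both terms for self-reductions of finite depth with positive total weight. Our main tool is a stopping rule that uses $O(\epsilon^{-1}\log\delta^{-1})$ samples from the target distribution and needs no bound on the importance weights. It lets us replace $C$ by the trimmed variance of any proposal that covers the target or, at a cost of a factor linear in the depth and in $\log 2R$, by a stratified ratio that can be constant when $C$ is exponential. We replace the second term by a quantity that every black-box algorithm must pay on every instance, up to a constant factor and an additive term of depth times $\log\delta^{-1}$. For the permanent, the rule combined with a known Markov chain sampler replaces $R$ by a polynomial, even for the proposal of the naive bound.

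## 1. Introduction

An importance sampler is easy to run and hard to stop. Its error may be governed by rare, large weights, and a long run of similar weights does not show that there are none (Chatterjee & Diaconis, 2018). This matters when we ask for an *$(\epsilon,\delta)$-approximation* of a sum $Z$, meaning an estimate that lies within $\epsilon Z$ of $Z$ with probability at least $1-\delta$.

Harviainen & Koivisto (2024) solved the stopping problem for self-reducible sums that have a *nesting* upper bound. Their nesting importance sampling (NIS) makes each choice with probability proportional to the bound. The weights then cannot exceed the bound, so the stopping rule of Dagum et al. (2000) applies. Write $\lambda=\ln\delta^{-1}$ and let $\ell$ be the depth of the self-reduction. By their Theorem 2.5, the expected number of subproblems visited is

$$O\big(\ell\,C\,\epsilon^{-2}\lambda+\ell\,R\,\epsilon^{-1}\lambda\big).\tag{1}$$

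In this scheme the bound both steers the sampler and certifies the result. These tasks can conflict. In their concluding remarks, the authors report that the naive bound for the permanent gives a rapidly converging sampler but an impractical guarantee.

We ask what certification must cost when it is separated from estimation. We use the bound to draw about $\lambda/\epsilon$ exact samples, and use those samples to find a level at which the weights of an estimator can safely be truncated. The resulting number of distinct subproblems queried (Theorem 2.9) is

$$O\Big(N(\lambda/\epsilon)+\min\big\{\ell\,(V+\epsilon),\ \ell^2\,\Gamma\log 2R\big\}\,\epsilon^{-2}\lambda\Big).\tag{2}$$

The algorithm need not know any of the three new quantities.

- The *certification cost* $N(m)$ is at most $\ell Rm$.
- The *trimmed variance* $V$ belongs to a proposal of the user's choice that covers the target. For the NIS proposal, $V\le C-1$.
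- The *stratified ratio* $\Gamma$ depends only on the instance and is at most $2C$.

Thus (2) implies (1), and each of the three inequalities can have an exponential gap.

We also give lower bounds for algorithms that access the instance only through queries. On every instance, every correct algorithm makes $\Omega(N(\lambda/\epsilon))-O(\ell\lambda)$ queries. If $\Gamma\ge4$, it also makes $\Omega(\Gamma\epsilon^{-2}\lambda)$ queries on a randomly scrambled version of the instance.

For the permanent, we obtain guarantees for the naive proposal with polynomial overhead. We do not improve the worst-case running time of the Markov chain approximation schemes for that problem.

## 2. Certified Importance Sampling

We first fix the model and describe how exact samples are drawn. We then give the stopping rule and a new estimator to use with it, and combine them in the main theorem. Throughout,

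$$0<\epsilon\le 1/8,\qquad 0<\delta\le 1/64,\qquad \eta:=\epsilon/10^4 .$$

### 2.1. Instances and Queries

An *instance* is a finite directed graph whose nodes, the subproblems, lie on levels $L_0=\{r\},L_1,\dots,L_\ell$. Each arc $e$ leads from one level to the next and has a weight $w(e)>0$.

A *prefix* is a path $p$ starting at $r$, and its weight $w(p)$ is the product of its arc weights. An *object* is a prefix that reaches $L_\ell$. Let $a(v)$ be the total weight of the paths from $v$ to $L_\ell$. We wish to approximate $Z:=a(r)$, which we assume positive. The *target distribution* on objects is $\pi(x):=w(x)/Z$.

**Definition 2.1.** A positive function $U$ on the nodes is a *nesting bound* if $U=1$ on $L_\ell$ and every other node satisfies
$$U(v)\ge\sum_{e=(v,v')}w(e)\,U(v').$$

Every instance comes with such a bound, and $U\ge a$ by induction. For a prefix $p$ ending at $v$, put $U(p):=w(p)U(v)$ and $a(p):=w(p)a(v)$.

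A hierarchy of partitions of finite depth, as used by Harviainen & Koivisto (2024), is the case of a tree. Pad it to uniform depth, put the weight of each object on an extra last arc, and drop sets of bound zero and objects of weight zero. General graphs also let different prefixes share a subproblem.

An algorithm starts with $\ell$, $r$, and $U(r)$. It may *query* a node it has seen, which reveals the outgoing arcs, their weights, and the names and bounds of their heads. Answers may be stored. We count queries, and discuss repeated visits after Theorem 2.9.

NIS extends a prefix $p$ to $p'$ with probability proportional to $U(p')$. Let $q(p)$ be the probability that it passes through $p$. Its output is $Y=a(x)/q(x)$ if it reaches an object $x$, and $0$ otherwise. The parameters of (1) are $C:=\mathbb E[Y^2]/Z^2$ and $R:=U(r)/Z$.

Let $f(v)$ be the total weight of the prefixes ending at $v$, and define
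$$\mu(v):=\frac{f(v)U(v)}{Z},\qquad N(m):=\sum_{v\notin L_\ell}\min\{1,\ m\,\mu(v)\}.$$
By nesting, $\mu$ sums to at most $R$ on each level, so $N(m)\le\ell Rm$. Also $N(cm)\le cN(m)$ for $c\ge1$.

### 2.2. Exact Samples in Batches

A *sweep of rate $\theta$* runs many rejection samplers together. It places $\mathrm{Poisson}(\theta U(r))$ tokens at $r$ and processes the levels in order. A token at $v$ follows the arc $e=(v,v')$ with probability $w(e)U(v')/U(v)$ and is discarded with the remaining probability. One query and one multinomial draw serve all tokens at a node.

By Poisson thinning, the number of tokens following a prefix $p$ is $\mathrm{Poisson}(\theta U(p))$, and the number reaching $v$ is $\mathrm{Poisson}(\theta Z\mu(v))$. The number of *survivors*, the tokens that reach $L_\ell$, is $\mathrm{Poisson}(\theta Z)$. Given this number, their paths are independent draws from $\pi$.

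It suffices to store the number of tokens on each arc. Given these counts, the incoming and outgoing tokens at each node are matched uniformly at random. Survivors can therefore be traced backwards by sampling incoming tokens without replacement.

The procedure $\textsf{Sample}(m)$ makes independent sweeps of rates $2^i/U(r)$, for $i=0,1,\dots$, until one has at least $m$ survivors. It returns that rate and $m$ uniformly chosen survivors.

**Lemma 2.2.** *Let $m\ge64$. Then $\textsf{Sample}(m)$ returns $m$ independent draws from $\pi$. Its rate satisfies $m/4\le\theta Z\le4m$ with probability at least $1-2e^{-m/6}$. It makes $O(N(m))$ queries with probability at least $0.98$.*

*Proof.* The decision to stop depends only on the numbers of survivors, which gives the first claim.

The sweeps with $\theta Z<m/4$ together have a Poisson number of survivors with mean below $m/2$. This number reaches $m$ with probability at most $e^{-m/6}$. The first sweep with $\theta Z\ge2m$ has $\theta Z<4m$, and it has fewer than $m$ survivors with probability at most $e^{-m/4}$.

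Up to and including that sweep, the values of $\theta Z$ sum to at most $8m$. These sweeps reach $v$ with probability at most $\min\{1,8m\mu(v)\}$. Markov's inequality completes the proof. □

### 2.3. The Stopping Rule

The rule applies to estimators whose runs can be biased by their own output, once a sample from $\pi$ is supplied.

**Definition 2.3.** A *plantable estimator* consists of two procedures. An *ordinary run* produces an outcome $\omega\sim P$ with a value $X(\omega)\ge0$ of mean $Z$. A *planted run* takes an object $x$, and if $x\sim\pi$, it produces an outcome with the law
$$P^*(\omega):=P(\omega)X(\omega)/Z.$$
Either procedure makes at most $T(\omega)\ge1$ queries, and $\bar T:=\mathbb E_P[T]$ is finite.

Every sequential importance sampler whose proposal is positive on all objects is plantable. Its outcome is the sampled path, $P^*=\pi$, and the planted run just evaluates the weight of $x$. We charge it one query per step, so $\bar T=\ell$.

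Let $s$ be the smallest number such that $X':=\min\{X,s\}$ has mean $(1-\eta)Z$ under $P$. The *trimmed variance* is
$$V:=\operatorname{Var}(X')/Z^2 .$$
Truncation does not increase variance, so $V\le\operatorname{Var}(X)/Z^2$. Since $V\le s/Z$, we also have
$$V\le s'/Z\quad\text{whenever}\quad P^*(X>s')\le\eta.\tag{3}$$

We use the following result as a subroutine.

**Lemma 2.4** (Dagum et al., 2000). *There is a stopping rule that computes an $(\epsilon,\delta)$-approximation of the mean $\nu>0$ of a $[0,1]$-valued variable with unknown variance $\sigma^2$. It uses $O((\sigma^2/\nu^2+\epsilon/\nu)\,\epsilon^{-2}\lambda)$ independent samples in expectation.*

**Algorithm 1** (certified estimation). Let $k:=\lceil2\ln(2/\delta)\rceil$ and $m:=\lceil9k/\epsilon\rceil$. The input is a list of $m$ objects.

1. Start a planted run from each object. Advance the runs in turn, one query at a time, until at most $k$ are unfinished.
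2. Let $t$ be the $(k+1)$st largest value among the finished runs.
3. With fresh ordinary runs, apply Lemma 2.4 to $\min\{X,t\}/t$ with parameters $(\epsilon/2,\delta/2)$. Return $t$ times the result.

Step 1 abandons the slowest runs because $T$ can have a much heavier tail under $P^*$ than under $P$.

**Lemma 2.5.** *Suppose the input objects are independent, each with a law within total variation distance $\eta$ of $\pi$. Then Algorithm 1 returns an $(\epsilon,\delta)$-approximation of $Z$. With probability at least $0.95$ it makes $O(\bar T(V+\epsilon)\,\epsilon^{-2}\lambda)$ queries.*

*Proof.* For the analysis, imagine that all planted runs are completed. They are independent, and the law $\tilde P$ of each is within $\eta$ of $P^*$. Their values are positive, so $t>0$. Unmarked expectations are taken under $P$.

*Accuracy.* Let $t_0$ be the smallest number with $P^*(X>t_0)\le\epsilon/2$. Then $P^*(X\ge t_0)\ge\epsilon/2$, so the expected number of planted values that are at least $t_0$ is at least $m(\epsilon/2-\eta)\ge4k$.

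At most $2k$ planted values exceed $t$, namely $k$ finished and $k$ unfinished ones. The Chernoff bound therefore gives $\Pr(t<t_0)\le e^{-k/2}\le\delta/2$. If $t\ge t_0$, then
$$Z\ \ge\ \mathbb E\min\{X,t\}\ \ge\ Z-Z\,P^*(X>t)\ \ge\ (1-\epsilon/2)Z.$$
Unless Step 3 fails, the output is then between $(1-\epsilon/2)^2Z$ and $(1+\epsilon/2)Z$.

*Cost of Step 1.* Let $g$ be a function of the outcome with $0\le g\le b$. Split $X=X'+(X-X')$ and apply the Cauchy–Schwarz inequality to the covariance of $X'$ and $g$. Including the error of $\tilde P$, we get
$$\mathbb E_{\tilde P}[g]\le2\eta b+\mathbb E[g]+\sqrt{V\,\mathbb E[g^2]}.\tag{4}$$
Put $b_1:=\bar T(V+\eta)/\eta^2$. Markov's inequality gives $P(T>b_1)\le\eta^2/(V+\eta)$, so (4) gives $\tilde P(T>b_1)\le4\eta$.

If at most $k$ planted runs have $T>b_1$, Step 1 costs at most the sum of $\min\{T,b_1\}$ over the runs. By (4), this sum has expectation at most
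$$m\Big(2\eta b_1+\bar T+\sqrt{Vb_1\bar T}\Big)\le\frac{4m\bar T(V+\eta)}{\eta}=O\big(\bar T(V+\epsilon)\,\epsilon^{-2}\lambda\big).$$

*Size of $t$.* Put $t_1:=(4+8V/\eta)Z$. If $X>t_1$, then either $X'>t_1/2$ or $X\le2(X-X')$. Hence
$$\mathbb E[X;\,X>t_1]\le3\eta Z+\mathbb E[X';\,X'>t_1/2].$$
When $X'>t_1/2\ge2Z$, we have $X'-\mathbb E X'\ge X'/2$, and thus $X'\le8(X'-\mathbb EX')^2/t_1$. The last expectation is therefore at most $8VZ^2/t_1\le\eta Z$. It follows that $\tilde P(X>t_1)\le5\eta$.

By Markov's inequality, except with probability $9\eta m/k<0.01$, at most $k$ planted runs have $T>b_1$ and at most $k$ have $X>t_1$. The latter implies $t\le t_1$.

*Cost of Step 3.* Fix $t\in[t_0,t_1]$. The difference $\min\{X,t\}-\min\{X',t\}$ lies in $[0,t]$ and has mean at most $\eta Z$. Consequently,
$$\operatorname{Var}(\min\{X,t\})\le2VZ^2+2\eta t_1Z=O\big((V+\epsilon)Z^2\big).$$
Also $\epsilon t_1/Z=O(V+\epsilon)$. By Lemma 2.4 and Wald's identity, Step 3 has expected cost $O(\bar T(V+\epsilon)\epsilon^{-2}\lambda)$.

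Apply Markov's inequality to the two expected costs, with failure probability $0.01$ each. The total failure probability is at most $\delta/2+0.03<0.05$. □

### 2.4. Stratified Branching

The weight of NIS accumulates fluctuations from all levels, so $C$ often grows exponentially with $\ell$. We now build an estimator from the same queries whose variance is a sum over the levels.

The *running weight* of a prefix is $W(p):=U(p)/q(p)$. By nesting, it never increases along a path. For $1\le j\le\ell$ and $i\ge0$, the *stratum* $c=(j,i)$ consists of the prefixes of length $j$ with
$$2^{-i-1}U(r)<W(p)\le2^{-i}U(r).$$
Define
$$U_c:=\sum_{p\in c}U(p),\qquad D_c:=\sum_{p\in c}\frac{a(p)^2}{U(p)},\qquad \Gamma_j:=\frac1{Z^2}\Big(\sum_{c\text{ on level }j}\sqrt{U_cD_c}\Big)^2 .$$
The *stratified ratio* is $\Gamma:=\max_j\Gamma_j$. It measures how much $a(p)/U(p)$ varies among prefixes of equal length and similar running weight.

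**Lemma 2.6.** *We have $1\le\Gamma\le2C$.*

*Proof.* By Cauchy–Schwarz, $\sqrt{U_cD_c}\ge\sum_{p\in c}a(p)$, and these sums add up to $Z$ on each level.

For the upper bound, let $q(c):=\sum_{p\in c}q(p)$. Since $U(p)=q(p)W(p)$,
$$U_cD_c\le2\,q(c)\sum_{p\in c}a(p)^2/q(p).$$
The values $q(c)$ on a level sum to at most one. Cauchy–Schwarz thus gives $\Gamma_jZ^2\le2\sum_p a(p)^2/q(p)$, summed over the prefixes of length $j$. As $a(p)/q(p)$ is the mean of $Y$ given that NIS passes through $p$, this sum is at most $\mathbb E[Y^2]$. □

**Lemma 2.7.** *There is a randomized preprocessing step that always yields a plantable estimator. With probability at least $0.95$, it makes $O(N(1))$ queries and the estimator has $\bar T=O(\ell\log2R)$ and $V=O(\ell\,\Gamma)$.*

*Proof.* Obtain a rate $\theta$ from $\textsf{Sample}(64)$ and make one fresh sweep of that rate, following its tokens individually. Let $n_c$ be the number of tokens passing through stratum $c$, and put $\hat U_c:=(n_c+1)/\theta$. Define $\kappa(r):=1$ and $\kappa(p):=U(p)/\hat U_c$ for $p\in c$. Regard these values as fixed for now.

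*Ordinary run.* Start with $n(r)=1$ particle. For each one-arc extension $p'$ of a prefix $p$, independently draw
$$n(p')\sim\mathrm{Poisson}\big(n(p)\kappa(p')/\kappa(p)\big).$$
Only prefixes that hold particles need a query, and $\mathbb E[n(p)]=\kappa(p)$. Let $T$ be the total number of particles.

The sums $X_j:=\sum_{|p|=j}n(p)a(p)/\kappa(p)$ form a martingale with $X_0=Z$. Its $j$th increment has variance $\sum_{|p|=j}a(p)^2/\kappa(p)$. For the output $X:=X_\ell$ we obtain
$$\mathbb E[X]=Z,\qquad\operatorname{Var}(X)=\sum_c\hat U_cD_c,\qquad\bar T=1+\sum_cU_c/\hat U_c.\tag{5}$$

*Planted run.* Given an object $x$ with prefixes $x_0,\dots,x_\ell$, proceed in the same way, but add one to $n(x_j)$ immediately after drawing it, for each $j\ge1$. Adding one to a Poisson variable of mean $z$ multiplies the probability of the value $n$ by $n/z$. The likelihood ratio to an ordinary run is therefore
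$$\prod_{j=1}^{\ell}\frac{n(x_j)\,\kappa(x_{j-1})}{n(x_{j-1})\,\kappa(x_j)}=\frac{n(x)}{\kappa(x)}$$
when $n(x)>0$, and zero otherwise. Its average over $x\sim\pi$ is $X/Z$, as required.

*Averaging over the preprocessing.* By Lemma 2.2, we have $16\le\theta Z\le256$ except with probability $10^{-4}$. Fix such a $\theta$. The fresh sweep makes at most $N(256)$ queries in expectation. Since $n_c\sim\mathrm{Poisson}(\theta U_c)$,
$$\mathbb E[\hat U_c]=U_c+1/\theta,\qquad\mathbb E[U_c/\hat U_c]=1-e^{-\theta U_c}.$$
Stratum $(j,i)$ has $\theta U_c\le256R\,2^{-i}$, so the mean of $\bar T$ in (5) is $O(\ell\log2R)$. On each level, $\sum_cU_cD_c\le\Gamma Z^2$ and $\sum_cD_c\le Z$. The mean of the variance in (5) is thus at most $2\ell\,\Gamma Z^2$. Markov's inequality and Lemma 2.2 finish the proof. □

### 2.5. Guarantees

A standard restart argument turns the cost bounds above into bounds in expectation.

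**Lemma 2.8.** *Suppose a procedure returns an $(\epsilon,\delta)$-approximation and costs at most $B(\delta)\ge1$ with probability at least $7/8$, where $B(2^{-i}\delta)\le(1+i)^2B(\delta)$. Then an $(\epsilon,\delta)$-approximation can be computed at expected cost $O(B(\delta))$ without knowing $B$.*

*Proof.* Run independent attempts $i=1,2,\dots$ with failure probabilities $2^{-i}\delta$. In round $s$, advance each attempt $i\le s$ until it has spent $2^{s-i}$ in total. Return the first answer. The probability that any attempt is wrong is at most $\delta$.

Let $I$ be the first index whose attempt stays within its cost bound. The total cost is at most $2^{I+1}(1+I)^2B(\delta)$, and $\Pr(I\ge i)\le8^{1-i}$. □

**Theorem 2.9.** *On every instance with a nesting bound and $Z>0$, an $(\epsilon,\delta)$-approximation of $Z$ can be computed with each of the following expected numbers of queries:*

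**(a)** $O\big(N(\lambda/\epsilon)+\bar T(V+\epsilon)\,\epsilon^{-2}\lambda\big)$, *given any plantable estimator;*

**(b)** $O\big(N(\lambda/\epsilon)+\ell^2\,\Gamma\log(2R)\,\epsilon^{-2}\lambda\big)$;

**(c)** $O\big(N(\lambda/\epsilon^2)\big)$.

*One algorithm attains the minimum of the three without knowing $N$, $R$, $\bar T$, $V$, or $\Gamma$.*

*Proof.* For (a), feed the output of $\textsf{Sample}$ to Algorithm 1. For (b), do the same with the estimator of Lemma 2.7. The answer is an $(\epsilon,\delta)$-approximation whatever the outcome of the preprocessing. By Lemmas 2.2, 2.5, and 2.7, the stated cost holds with probability at least $0.88$.

For (c), obtain a rate $\theta$ from $\textsf{Sample}(m)$ with $m=\lceil24\epsilon^{-2}\lambda\rceil$. Make a fresh sweep of that rate and return its number of survivors divided by $\theta$. By Lemma 2.2 and the Chernoff bound, the failure probability is at most $2e^{-m/6}+2e^{-\epsilon^2m/12}\le\delta$. The cost is $O(N(m))$ with probability at least $7/8$.

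Apply Lemma 2.8 in each case. To attain the minimum, interleave the three algorithms with failure probability $\delta/3$ each. □

Parts (a) and (b) give (2). With NIS as the estimator, part (a) gives (1), because $V\le C-1$ and $N(\lambda/\epsilon)\le\ell R\lambda/\epsilon$.

Stored answers hide little work. On the event of Lemma 2.2, $\textsf{Sample}(m)$ makes $O(\log(Rm))$ sweeps, each visiting a node at most once. Suppose we count every visit and apply Lemma 2.8 to that cost. The terms involving $N$ then grow by a factor $O(\log(R\lambda/\epsilon))$, tracing the samples in (a) and (b) adds $O(\ell\lambda/\epsilon)$, and the preprocessing in (b) adds $O(\ell R)$. The other terms are unchanged.

## 3. Lower Bounds

Call an algorithm *correct* if it returns an $(\epsilon,\delta)$-approximation on every instance with $Z>0$. It may be tuned to be fast on one particular instance.

### 3.1. The Certification Cost

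**Theorem 3.1.** *On every instance with $Z>0$, every correct algorithm makes at least $N(\lambda/\epsilon)/216-\ell\lambda/3$ queries in expectation.*

*Proof.* Fix a level $j<\ell$. Let $Q$ be the random set of nodes queried on it, and put $\bar Q:=\mathbb E|Q|$ and $\Delta:=3\epsilon Z$.

There are two ways to modify a node $v\in L_j$ that preserve nesting and can be noticed only by querying $v$.

- Halving the weights of its outgoing arcs decreases $Z$ by $g^-(v):=f(v)a(v)/2$.
- Replacing its outgoing arcs by a new path to $L_\ell$ of weight $U(v)$, with tight bounds, increases $Z$ by $g^+(v):=f(v)(U(v)-a(v))$.

Changes at different nodes of $L_j$ add up. Let $g$ be either function, and let $H\subseteq L_j$ have $g(H)\ge\Delta$. No output is accurate both for the instance and for its modification on $H$. With the same random choices, the two executions agree unless $H$ is queried. Hence
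$$\Pr(Q\cap H=\emptyset)\le2\delta.\tag{6}$$

Sort the values as $g_1\ge g_2\ge\cdots$, padding with zeros. Put $s:=\max\{4,\lceil8\bar Q\rceil\}$ and $G:=\sum_{i>s}g_i$. Divide the nodes into $s$ bins by their rank modulo $s$. Each bin has weight at least $g_s+g_{2s}+\cdots\ge G/s$.

Suppose $G>4\Delta$. Then $u:=\lceil s\Delta/G\rceil\le s/2$. Let $H$ be the union of $u$ distinct random bins, so that $g(H)\ge\Delta$. With probability at least $1/2$, the set $Q$ meets at most $s/4$ bins. In that case each successive random bin avoids $Q$ with probability at least $1/2$. By (6), $2^{-u-1}\le2\delta$, and so
$$s\Delta/G>u-1\ge\log_2\delta^{-1}-3\ge\lambda/2 .$$

In all cases, therefore, $\lambda G/\Delta\le\max\{4\lambda,2s\}$. Using $s\le8\bar Q+4$ and $\lambda\ge4$,
$$\sum_{v\in L_j}\min\{1,\lambda g(v)/\Delta\}\le s+\lambda G/\Delta\le24\bar Q+7\lambda .$$
Finally, $\mu(v)/\epsilon=(6g^-(v)+3g^+(v))/\Delta$. Level $j$ thus contributes at most $216\bar Q+63\lambda$ to $N(\lambda/\epsilon)$. Summing over the levels proves the claim. □

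Taking $H=L_j$ and $g=g^-$ in (6) shows that $\Omega(\ell)$ queries are needed as well. Hence, for fixed $\epsilon$ and $\delta$, Theorem 2.9(c) is within a constant factor of every correct algorithm on every instance.

### 3.2. The Stratified Ratio

An algorithm tuned to an instance may already know which prefixes are valuable. To measure the cost of not knowing this, we scramble one level.

Fix $j$ and an integer $M$, and unfold the instance into a tree. Replace each prefix $p$ of length $j$ by $M$ copies of bound $U(p)/M$. For each copy, independently draw $p'$ from the stratum $c$ of $p$ with probability $U(p')/U_c$. Attach below the copy the subinstance below $p'$, with its first arcs rescaled to match the bound of the copy.

The copies keep their running weights. By the law of large numbers, the total weight and the value of $\Gamma_j$ converge in probability to their original values as $M\to\infty$.

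**Theorem 3.2.** *If $\Gamma_j\ge4$ and $M$ is large enough, every correct algorithm makes $\Omega(\Gamma_j\epsilon^{-2}\lambda)$ queries in expectation over its own choices and the scrambling.*

*Proof.* Put $h(p'):=a(p')/U(p')$. Under the law used in stratum $c$, let $\bar h_c$ be the mean of $h$ and $s_c^2=D_c/U_c$ its second moment. Set $\beta:=4\epsilon/(\sqrt{\Gamma_j}-1)\le1/2$.

In each stratum with $s_c>0$, define a tilted law by multiplying the probabilities by $1+\beta(h-\bar h_c)/s_c$. This factor is at least $1/2$. Tilting increases the expected total weight by
$$\beta\sum_cU_c\,\frac{s_c^2-\bar h_c^2}{s_c}\ \ge\ \beta\sum_cU_c(s_c-\bar h_c)=\beta Z\big(\sqrt{\Gamma_j}-1\big)=4\epsilon Z .$$
For large $M$, comparing the output with $(1+2\epsilon)Z$ thus distinguishes the two random instances with error at most $2\delta$ on each. The Kullback–Leibler divergence between the two transcripts must then be $\Omega(\lambda)$.

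We may reveal the choice $p'$ of a copy when the copy is first queried. Since $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$, each revealed choice contributes at most $\beta^2$ to the divergence of the untilted transcript from the tilted one. By the chain rule, the expected number of queries without the tilt is $\Omega(\lambda/\beta^2)$. □

## 4. Estimating the Permanent

Let $A$ be a nonnegative $n\times n$ matrix with $\operatorname{per}A>0$. A node on level $j$ is the set $I$ of rows assigned to the first $j$ columns. Adding a row $i$ is an arc of weight $a_{i,j+1}$, and $U(I)$ bounds the permanent of the remaining submatrix.

Harviainen & Koivisto (2024) use two nesting bounds. The *naive bound* is the product of the row sums. The *extended Huber bound* replaces each row sum by a weighted sum of the sorted entries, with weight $1$ on the largest entry and smaller positive weights on the others.

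### 4.1. Removing the Bound from the Cost

By Theorem 3.1, queries alone cannot avoid the cost $N(\lambda/\epsilon)$. Algorithm 1, however, accepts samples from any source.

**Theorem 4.1.** *Let $A$ have rational entries. Take any proposal that is positive on the permutations of positive weight and can be sampled and evaluated in time $\tau$. If its weights have trimmed variance $V$, an $(\epsilon,\delta)$-approximation of $\operatorname{per}A$ can be computed in expected time*
$$O\big(\tau(V+\epsilon)\,\epsilon^{-2}\lambda+S\,\epsilon^{-1}\lambda\big),$$
*where $S$ is polynomial in the size of $A$ and in $\log\epsilon^{-1}$.*

*Proof.* The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme (Jerrum et al., 2004). By self-reducibility, this yields a sampler within total variation distance $\eta$ of $\pi$, running in time polynomial in the input size and $\log\eta^{-1}$ (Jerrum et al., 1986). Use it to draw the inputs of Algorithm 1, and apply Lemmas 2.5 and 2.8 with time as the cost. □

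In particular, the proposal of the naive bound gets guarantees at a cost that does not depend on how loose that bound is. On the all-ones matrix, for example, it has $V=0$, while $R=n^n/n!$.

### 4.2. Exponential Gaps

The following results use no Markov chains. Fix $0<\gamma<1$ and either of the two bounds. Implicit constants may depend on $\gamma$.

**Proposition 4.2.** *If $a_{ii}=1$ and $a_{ij}\le\gamma^{|i-j|}$ for all $i,j$, then $N(m)\le\exp\big(O(\sqrt{n+\log m})\big)$ for $m\ge1$.*

*Proof.* For $|I|=j$, let $d(I):=\sum_{i\in I}i-j(j+1)/2$. Every bijection $\sigma:[j]\to I$ has $\sum_t|\sigma(t)-t|\ge d(I)$. With $K:=\sum_{t\in\mathbb Z}\gamma^{|t|/2}$, this gives $f(I)\le\gamma^{d(I)/2}K^j$. Since $U(I)\le K^{n-j}$ and $Z\ge1$, we get $\mu(I)\le K^n\gamma^{d(I)/2}$.

On each level, the sets with $d(I)=d$ correspond to distinct integer partitions of $d$, of which there are at most $e^{3\sqrt d}$. With $d_0:=\lceil2\log_{1/\gamma}(mK^n)\rceil$,
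$$N(m)\le n\sum_{d\ge0}e^{3\sqrt d}\min\{1,\gamma^{(d-d_0)/2}\}=O\big(n\,d_0\,e^{3\sqrt{d_0}}\big).\qquad\square$$

On this class, Theorem 2.9(c) needs $\exp(O(\sqrt{n+\log(\lambda/\epsilon)}))$ node visits. The next example belongs to the class and makes both terms of (1) exponential in $n$.

**Proposition 4.3.** *Let $A$ be block diagonal with $n/3$ copies of $B=(\gamma^{|i-j|})_{i,j\le3}$. Then $R\ge C=e^{\Omega(n)}$, whereas $\Gamma=O(1)$. For fixed $\epsilon$, the NIS weights have $V\le e^{-\Omega(n)}C$.*

*Proof.* The weight $Y$ is a product of $n/3$ independent copies of the weight $Y_B$ of one block. On a row with two positive entries $x\ge y$, either bound has the form $x+\alpha y$. Assigning row 1 or row 3 to the first column of $B$ leaves a ratio of permanent to bound equal to
$$\frac{1+\gamma^2}{(1+\alpha\gamma)^2}\qquad\text{or}\qquad\frac{2\gamma}{(1+\alpha\gamma)^2},$$
respectively. These differ, while the running weights agree. So $Y_B$ is not constant, and its critical ratio $C_B$ exceeds one. Hence $C=C_B^{n/3}$, and $R\ge C$ because $Y\le U(r)$.

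On a given level, $a(p)/U(p)$ depends only on the rows chosen in the current block. As $B$ is positive, it varies by at most a constant factor. Thus $\sqrt{U_cD_c}=O(\sum_{p\in c}a(p))$, and $\Gamma=O(1)$.

Under $\pi$, the variable $\ln(Y/Z)$ is a sum of $n/3$ independent bounded terms. By Jensen's inequality, their common mean is strictly below $\ln C_B$. Hoeffding's inequality and (3) give the last claim. □

## 5. Relation to Previous Work

The components of our algorithms have precedents, which we record here. Our contributions are the stopping rule with its cost analysis, the resulting bound (2), and the lower bounds.

### 5.1. Truncation and Exact Samples

Truncated importance weights were studied by Ionides (2008). Chatterjee & Diaconis (2018) and Block & Shetty (2026) describe the required sample size through the tail of the weights under the target, as in (3). Those sample sizes depend on that tail, which Algorithm 1 does not need to know. Ben Gal (2026) shows how costly it is to bound the variance from ordinary weights alone.

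Running an estimator from an exact sample to obtain a stochastic upper bound on $Z$ is the idea of bidirectional Monte Carlo (Grosse et al., 2015). We use an order statistic of such runs to control the truncation bias.

A defensive mixture (Hesterberg, 1995) of an arbitrary proposal with NIS also has bounded weights. It retains the term $R\epsilon^{-1}\lambda$.

### 5.2. Search with Upper Bounds

Our sweeps are a batched form of the rejection sampler of Huber (2006), with the Poisson viewpoint of A\* sampling (Maddison et al., 2014). Treating heavy subproblems exactly and sampling the rest also underlies dynamic importance sampling (Lou et al., 2017), adaptive partitioning (Kuck et al., 2019), and deep bounds (Harviainen et al., 2021). Theorem 3.1 limits what such methods can gain for a given self-reduction and bound.

For unweighted trees with a feasibility test, Clinch et al. (2026) obtain time $\sqrt{U(r)}\,\epsilon^{-2}\lambda$ up to polynomial factors. After infeasible nodes are pruned, such a tree has $N(m)\le\ell\min\{Z,\,mU(r)/Z\}$. Theorem 2.9(c) therefore recovers their square root, with $O(\ell\sqrt{U(r)\lambda}/\epsilon)$ queries.

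### 5.3. Splitting

Balancing particles over bins is the weighted ensemble method (Huber & Kim, 1996), whose variance and optimal allocation are analyzed by Aristoff & Zuckerman (2020). Our planted branching run is a spine construction (Lyons et al., 1995), akin to conditional sequential Monte Carlo (Andrieu et al., 2010). Nesting ensures that only $O(\log2R)$ strata per level need a full share of particles.

### 5.4. Markov Chains

Chen et al. (2026) approximate the permanent of any nonnegative matrix with $\tilde O(n^3\epsilon^{-2})$ arithmetic operations. Theorem 4.1 has a smaller coefficient of $\epsilon^{-2}$ only when $\tau V$ is below $n^3$, and $V$ can be exponential. Theorem 2.9 also covers sums for which no rapidly mixing chain is known.

## 6. Concluding Remarks

A few samples from the target suffice to stop an importance sampler at a sample size governed by its trimmed variance. A nesting bound supplies these samples at a query cost that is optimal on every instance, up to a constant factor and an additive $O(\ell\lambda)$. Together, these facts improve both terms in the guarantee for NIS.

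A factor $\ell^2\log2R$ remains between Theorem 2.9(b) and Theorem 3.2. Sweeps need memory for the nodes they reach, whereas NIS stores a single path. We have neither optimized the constants nor run experiments, so the practical value of the method remains to be tested.
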